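# From Gaussian to log-concave targets: Kalman's conjecture for linear Langevin samplers

Claude

*Autonomous unpublished manuscript*

***Abstract*— Markov chain Monte Carlo (MCMC) methods are often designed on Gaussian targets, where they reduce to linear systems. We ask what such an analysis guarantees for other strongly log-concave and smooth targets. We study this question in continuous time, for Langevin samplers of any finite order whose constant gains act identically on all coordinates. First, the analogue of Kalman's conjecture is true: stability on the Gaussians of the class implies dimension-free exponential convergence in relative entropy on the whole class. Second, the rate can be squared. Fix the order and the condition number, and suppose that on a slightly larger class of Gaussians the eigenvalues have decay rate at least $r$ and modulus of order one. Then the dimension-free rate is $\Omega(r^2)$, and a sixth-order example shows that this is sharp even for nearly Gaussian targets. Third, restarting the auxiliary variables at exponential times removes the loss. Each cycle then removes a fraction of the relative entropy that is at least one third of the fraction removed from the mean error of the flattest Gaussian, for every order, dimension and condition number.**

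***Index Terms*— Linear systems, absolute stability, Markov processes, sampling.**

## I. Introduction

Sampling from a density $\nu\propto\exp(-f)$ on $\mathbb R^d$ is a basic step in Bayesian inference, filtering and molecular simulation. When $f$ is quadratic, a Langevin sampler is a linear system, and its convergence rate can be read from eigenvalues. Yuan, Fan, Wang, Tao and Chen [1] carried out this analysis for the overdamped and underdamped samplers and proposed it as a guide to general targets. For the overdamped algorithm, their Gaussian complexity has since been shown to hold for all strongly convex and smooth potentials [2].

This raises the question of whether Gaussian analysis is a reliable method of design in general. We study it for the family

$$\mathrm dZ_t=-M\begin{pmatrix}\nabla f(X_t)\\ P_t\end{pmatrix}\mathrm dt+\sqrt{2S}\,\mathrm dW_t,\qquad S=\frac{M+M^T}{2}\succeq0. \tag{1}$$

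Here $Z=(X,P)$ consists of a position and $N-1$ auxiliary vectors in $\mathbb R^d$, and $M\in\mathbb R^{N\times N}$ acts on these $N$ blocks. We call (1) a *linear sampler of order $N$*. It preserves $\nu\otimes\mathcal N(0,\mathbb I)$ [3]. The choices $M=1$ and $M=\left(\begin{smallmatrix}0&-1\\1&\gamma\end{smallmatrix}\right)$ give the overdamped and underdamped dynamics. The family also contains higher-order Langevin dynamics [4] and colored-noise thermostats, which in practice are fitted on harmonic potentials [5].

In control terms, (1) is a linear system in feedback with a slope-restricted nonlinearity. Kalman conjectured that such a loop is stable whenever it is stable for every admissible constant slope [6]. His conjecture fails from order four on [7]. Related failures occur for the heavy-ball method [8] and for discretized kinetic Langevin dynamics [9].

For (1), the available guarantees depend on the structure of $M$. The underdamped dynamics attains the Gaussian order of convergence in $L^2$ [10] and in entropy [11]. Hypocoercivity covers systems with a suitable chain of commutators [12], [13], and synchronous coupling covers generalized Langevin dynamics at high friction [14]. A lower bound on the relaxation time and a Gaussian benchmark for the third-order dynamics are given in [15]. To our knowledge, no earlier result passes from Gaussian eigenvalues to dimension-free rates for an arbitrary $M$. We work under the following assumption.

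*Assumption 1:* The potential $f$ is smooth, its derivatives of order two and higher are bounded, and $\alpha\mathbb I\preceq\nabla^2f\preceq\beta\mathbb I$ with $\alpha>0$. The sampler starts from $X_0\sim\rho_0$ and an independent $P_0\sim\mathcal N(0,\mathbb I)$.

Bounds on the third and higher derivatives enter none of the estimates.

**Main Contributions:** Theorem 1 and Corollary 1 show that stability on the Gaussians of this class implies dimension-free exponential convergence on the whole class. No rank or high-friction condition is needed. At fixed order and condition number, a Gaussian rate $r$ on a slightly larger class, with eigenvalues of modulus $\Theta(1)$, gives the rate $\Omega(r^2)$.

Theorem 2 shows that the square is necessary. The same example has the accelerated rate $\Omega(\kappa^{-1/2})$ on all Gaussians of a class with condition number $\kappa$, but its dimension-free rate on the whole class is $O(\kappa^{-1})$. The cause is a resonance between mean and covariance, which evolve separately for Gaussians. Theorem 3 shows that after random restarts, a single Gaussian computation predicts the worst-case entropy contraction of any linear sampler within a factor of six. All results are in continuous time.

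**Notation:** The law of $X_t$ is $\rho_t$, and $\kappa=\beta/\alpha$. We write $\mathrm{KL}$ for relative entropy and $\mathrm{FI}(\rho|\nu)=\int|\nabla\log(\rho/\nu)|^2\mathrm d\rho$. We use the Talagrand and log-Sobolev inequalities [16],

$$\tfrac\alpha2W_2^2(\rho,\nu)\le \mathrm{KL}(\rho|\nu)\le\tfrac1{2\alpha}\mathrm{FI}(\rho|\nu). \tag{2}$$

The first basis vector of $\mathbb R^N$ is $\mathbf e$, and $D_\lambda=\mathrm{diag}(\lambda,1,\dots,1)$. A matrix $B$ is *accretive* if $B+B^H\succeq0$. A relative density is *regular* if it is smooth, bounded away from zero, and bounded together with all its derivatives. The symbol $*$ denotes convolution on $[0,t]$.

## II. Sampling via linear Langevin dynamics

In this section we compare the convergence of (1) on Gaussian and on general targets.

### A. The transfer function of a sampler

For $f=\lambda|x|^2/2$, the mean of $Z_t$ solves $\dot m=-MD_\lambda m$. The Gaussian analysis therefore consists of locating the eigenvalues of $MD_\lambda$. Write

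$$M=\begin{pmatrix}a&b^T\\c&\Gamma\end{pmatrix},\qquad Y(s)=a-b^T(s+\Gamma)^{-1}c,\qquad G(s)=\frac{Y(s)}s,$$

and let $g$ be the inverse Laplace transform of $G$. A Schur complement gives

$$\det(s+MD_\lambda)=\det(s+\Gamma)\,\big(s+\lambda Y(s)\big). \tag{3}$$

*Lemma 1:* The position solves

$$X_t=X_0-\int_0^tg(t-\tau)\nabla f(X_\tau)\,\mathrm d\tau+\eta_t. \tag{4}$$

Here $\eta$ is independent of $X_0$. Its coordinates are independent centered Gaussian processes with stationary increments and variance $2\int_0^tg$. In particular, $\rho_t$ depends on $M$ only through $G$.

*Proof:* The drift is $-MD_0Z-M\mathbf e\nabla f(X)$. Let $w(t)=e^{-tD_0M^T}\mathbf e$, whose first entry is $1$. Variation of constants gives (4) with the kernel $w^TM\mathbf e$, whose Laplace transform is $G$, and with

$$\eta_t=(D_0w(t))^TZ_0+\int_0^tw(t-\tau)^T\sqrt{2S}\,\mathrm dW_\tau .$$

This is the displacement of $X$ when $f=0$. In that case $P$ is stationary, so $\eta$ has stationary increments. The variance of a coordinate is $w^TD_0w+2\int_0^tw^TSw$. Its derivative is $2w^T(\mathbb I-D_0)M^Tw=2g$. ∎

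### B. From Gaussian to log-concave targets

**Theorem 1 (Convergence rate of linear samplers for log-concave distributions)** *Let $0<\alpha'<\alpha\le\beta<\beta'$ and $0<r\le\ell\le L$. Suppose that for every $\lambda\in[\alpha',\beta']$, every eigenvalue $z$ of $MD_\lambda$ satisfies*

$$\Re z\ge r,\qquad \ell\le|z|\le L .$$

*Then under Assumption 1, in every dimension,*

$$\mathrm{KL}(\rho_t|\nu)\le\frac{\mathrm{FI}(\rho_0|\nu)}{2\alpha}\exp\Big(1-c_0\frac{\ell\,r^2}{L^2}\,t\Big). \tag{5}$$

*The constant $c_0>0$ depends only on $N$, $\kappa$, $\alpha'/\alpha$ and $\beta'/\beta$.*

Stability on $[\alpha,\beta]$ extends to a slightly larger interval by continuity. This gives the sampling form of Kalman's conjecture.

*Corollary 1:* If $-MD_\lambda$ is Hurwitz for every $\lambda\in[\alpha,\beta]$, then there is $\varrho>0$, depending only on $M,\alpha,\beta$, such that under Assumption 1, $\mathrm{KL}(\rho_t|\nu)\le e^{1-\varrho t}\,\mathrm{FI}(\rho_0|\nu)/(2\alpha)$ in every dimension.

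The proof treats the relative score as the state of a linear system whose output energy is the entropy dissipation. We then construct a causal observer for this state. Four lemmas are needed. The first is a triangularization argument of the kind used in [17].

*Lemma 2:* Let $B\in\mathbb C^{N\times N}$ be accretive with nonzero eigenvalues $z_i$. Then $\|B\|\le2N\max|z_i|$ and $\|B^{-1}\|\le2N/\min|z_i|$.

*Proof:* In Schur form, $B+B^H\succeq0$ gives $|B_{ij}|^2\le4\,\Re z_i\,\Re z_j$ for $i<j$. This proves the first bound. The second follows because $B^{-1}$ is also accretive. ∎

By Lemma 1, we may replace $M$ by any realization of $G$. We choose a minimum-phase one, using Kalman's construction [18].

*Lemma 3:* Suppose $S\succ0$. There is a real matrix $\hat M$ of order at most $N$, with the same $G$, such that:

1. $\hat M+\hat M^T=2kk^T$ for a vector $k$;
2. every eigenvalue of $\hat MD_\lambda$ is an eigenvalue of $MD_\lambda$;
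3. $k^T(s+\hat M)^{-1}\mathbf e=n(s)/\det(s+\hat M)$, where the real polynomial $n$ has a positive leading coefficient and all its zeros in $\Re s<0$.

*Proof:* Since $S\succ0$, we have $a>0$ and $-\Gamma$ is Hurwitz. Let $p(s)=-(s+\Gamma)^{-1}c$. For $\xi=(1,p(i\omega))$ we have $\Re Y(i\omega)=\xi^HS\xi>0$.

Replace $(\Gamma,c,b)$ by a minimal realization of $Y$, and redefine $p$ accordingly. Spectral factorization gives $\Re Y(i\omega)=|n(i\omega)/\det(i\omega+\Gamma)|^2$ with $n$ as in item 3. By controllability, $n(s)/\det(s+\Gamma)=\sqrt a+k_1^Tp(s)$ for some real $k_1$.

Let $E\succeq0$ solve $E\Gamma+\Gamma^TE=2k_1k_1^T$. On the imaginary axis $c+\Gamma p=-i\omega p$, so $\Re\,(Ec)^Tp=-|k_1^Tp|^2$. Expanding $a+\Re\,b^Tp=|\sqrt a+k_1^Tp|^2$ now gives

$$\Re\,(b+Ec-2\sqrt a\,k_1)^Tp(i\omega)=0\quad\text{for all }\omega .$$

A stable, strictly proper function with zero real part on the axis vanishes. Controllability therefore gives $b+Ec=2\sqrt a\,k_1$. The kernel of $E$ is $\Gamma$-invariant and orthogonal to $k_1$, hence also to $b$. Observability gives $E\succ0$. Set

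$$\hat M=\begin{pmatrix}a&b^TE^{-1/2}\\E^{1/2}c&E^{1/2}\Gamma E^{-1/2}\end{pmatrix},\qquad k=\begin{pmatrix}\sqrt a\\E^{-1/2}k_1\end{pmatrix}.$$

Item 1 follows from the two equations for $E$. Item 2 follows from (3), since the new $\det(s+\Gamma)$ divides the old one. Item 3 follows from (3) and $(s+\hat M)^{-1}\mathbf e=(1,E^{1/2}p(s))/(s+Y(s))$. ∎

Let $H^\infty$ be the space of bounded analytic functions on $\Re s>0$. The next lemma turns an inequality between frequency responses into a causal decomposition. It is in the spirit of the splitting lemmas used in the interpolation of Hardy spaces [19].

*Lemma 4:* Let $\Phi$ be a ratio of two real polynomials of degree at most $N$, with positive leading coefficients and all zeros in $\Re s<0$. Let $A,B>0$, and let $F\in H^\infty$ be rational, possibly vector valued, with $|F|\le A+B|\Phi|$ on the imaginary axis. For every $\delta\in(0,1)$ there are $F_1,F_2\in H^\infty$ such that

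$$F=F_1+F_2\Phi,\qquad\|F_1\|_\infty\le(1+\delta)A,\qquad\|F_2\|_\infty\le C_{N,\delta}B .$$

*Proof:* Each monic linear factor of $\Phi$ has positive real part on $\Re s\ge0$. Thus $\Phi$ has an analytic logarithm there with $|\arg\Phi|\le N\pi$. The function $z=(B\Phi/A)^{1/(4N)}$ then takes values in the sector $|\arg z|\le\pi/4$.

On this sector, $\psi_0(z)=1-(1-e^{-z})^{4N}$ satisfies

$$|1-\psi_0(z)|\le|z|^{4N},\qquad|\psi_0(z)|\le2^{4N}e^{-|z|/\sqrt2}.$$

Consequently $\sum_{j\ge1}(|\psi_0(2^jz)|-1)_+$ and $\sum_{j\ge1}|z|^{4N}|\psi_0(2^jz)|$ are bounded by constants depending only on $N$. For a large enough $J=J(N,\delta)$, the average $\psi(z)=J^{-1}\sum_{j=1}^J\psi_0(2^jz)$ obeys

$$(1+|z|^{4N})|\psi(z)|\le1+\delta,\qquad|1-\psi(z)|\le\min\{3,\,2^{4NJ}|z|^{4N}\}.$$

Take $F_1=F\psi(z)$ and $F_2=F(1-\psi(z))/\Phi$. Both are bounded, analytic, and continuous up to the axis. On the axis $|F|\le A(1+|z|^{4N})$, so $|F_1|\le(1+\delta)A$ and $|F_2|\le(2^{4NJ}+3)B$. The maximum principle extends these bounds to the half-plane. ∎

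We now reduce Theorem 1 to a normal form. Replace $M$ by $M+\epsilon\mathbb I$. For small $\epsilon$ the hypotheses hold with $r/2,\ell/2,2L$. As $\epsilon\to0$, the law of $X_t$ converges weakly and KL is lower semicontinuous. We may therefore assume $S\succ0$, and then replace $M$ by the matrix of Lemma 3, so that $S=kk^T$.

Rescale time so that $L=1$, and rescale $x$ so that $\alpha+\beta=2$. Then

$$\|\nabla^2f-\mathbb I\|\le\theta:=\frac{\kappa-1}{\kappa+1},$$

and the eigenvalue bounds hold for $|\lambda-1|\le\theta'$, where $\theta':=\min\{1-\alpha',\beta'-1\}\in(\theta,1)$. In the rest of this subsection, $C$ depends only on $N,\theta,\theta'$. Define

$$\Xi(s)=(s+M)^{-1}\mathbf e,\qquad U=\mathbf e^TM\Xi,\qquad\Phi=k^T\Xi .$$

*Lemma 5:* On the imaginary axis,

$$|U|\le\frac1{\theta'}+\frac{C}{\sqrt r}|\Phi|,\qquad|\Xi|\le\frac C{\sqrt{r\ell}}\Big(1+\frac{|\Phi|}{\sqrt r}\Big). \tag{6}$$

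Moreover, for every $\xi$,

$$\int_0^\infty|k^Te^{-tM}\xi|^2\mathrm dt\le|\xi|^2,\qquad\int_0^\infty|e^{-tM}\xi|^2\mathrm dt\le\frac Cr|\xi|^2. \tag{7}$$

*Proof:* The matrix $D_\lambda M$ is similar, through $D_\lambda^{1/2}$, to the accretive matrix $D_\lambda^{1/2}MD_\lambda^{1/2}$. Lemma 2 gives

$$\|M\|\le C,\qquad\|(i\omega+D_\lambda M)^{-1}\|\le C/r\quad\text{for }|\lambda-1|\le\theta'. \tag{8}$$

Put $R=(i\omega+M)^{-1}$, so that $R+R^H=2R^Hkk^TR$. Together with $U=1-i\omega\,\mathbf e^TR\mathbf e$, this implies

$$|\Im U|=|\omega||\Phi|^2,\qquad|R^Hk|^2\le C/r,\qquad R^H\mathbf e=-\Xi+2\Phi R^Hk. \tag{9}$$

For real $\vartheta$ we also have

$$(i\omega+D_{1+\vartheta}M)\,\Xi=(1+\vartheta U)\,\mathbf e. \tag{10}$$

Suppose $|U|>1/\theta'$. Then $|U|>1$, which forces $|\omega|\le2\|M\|$. Choose $\vartheta=-\Re(1/U)$, so that $|\vartheta|<\theta'$. By (8) and (10),

$$|U|\le\frac Cr|1+\vartheta U|=\frac Cr\,\frac{|\Im U|}{|U|}.$$

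With (9), this proves the first bound in (6).

For the second bound, suppose first that $|\omega|<\ell/2$. Lemma 2 gives $|\Xi|\le C/\ell\le C/\sqrt{r\ell}$. If $|\omega|\ge\ell/2$, let $R'=(i\omega D_{1+\theta'}^{-1}+M)^{-1}$, whose norm is at most $C/r$ by (8). The resolvent identity and (10) give

$$R'-R=\frac{i\omega\theta'}{1+\theta'U}\,\Xi\,\mathbf e^TR .$$

Hence $|\Xi||R^H\mathbf e|\le CA/(r\ell)$, where $A=1+|\Phi|/\sqrt r$. By (9), $|R^H\mathbf e|\ge|\Xi|-CA$. It follows that $|\Xi|\le CA/\sqrt{r\ell}$.

The first bound in (7) follows from $\frac{\mathrm d}{\mathrm dt}|e^{-tM}\xi|^2=-2|k^Te^{-tM}\xi|^2$. For the second, write $R=(\mathbb I+rR)(r+i\omega+M)^{-1}$. Plancherel's theorem and (8) bound the integral by $C\int_0^\infty e^{-2rt}|e^{-tM}\xi|^2\mathrm dt\le C|\xi|^2/r$. ∎

*Proof of Theorem 1:* Let $\mu=\nu\otimes\mathcal N(0,\mathbb I)$, and let $h_t$ be the density of $Z_t$ relative to $\mu$. For now, let $h_0$ be any regular density on the full state space.

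The adjoint in $L^2(\mu)$ of the semigroup of (1) is the semigroup $\mathcal P_t$ of (1) with $M^T$ in place of $M$. Call its generator $\mathcal L$. Then $h_t=\mathcal P_th_0$. This density is regular, because the noise is additive and the derivatives of the drift are bounded. Define

$$\xi_t=\nabla\log h_t(Z_t),\quad u_t=\mathbf e^TM\xi_t,\quad y_t=k^T\xi_t,\quad v_t=(\mathbb I-\nabla^2f(X_t))u_t,$$

and let $I(t)=\mathbb E|\xi_t|^2$. Fix $T<\infty$ and write $\|u\|^2=\mathbb E\int_0^T|u_t|^2\mathrm dt$, and likewise for other signals. The joint entropy $H(t)=\int h_t\log h_t\,\mathrm d\mu$ satisfies $\dot H=-\mathbb E|y_t|^2$. Since $\alpha\le1$, (2) also holds for $\mu$. Therefore

$$\|y\|^2\le H(0)\le\frac{I(0)}{2\alpha},\qquad\|v\|\le\theta\|u\|. \tag{11}$$

*Step 1: a linear system for the score.* Differentiating $\partial_th_t=\mathcal Lh_t$ in space gives

$$\partial_t\nabla h_t=\mathcal L\nabla h_t-M\nabla h_t+\mathbf e\,(\mathbb I-\nabla^2f)\,\mathbf e^TM\nabla h_t .$$

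For $\tau\le t$ and bounded $\phi$, duality gives $\mathbb E[\phi(Z_\tau)|Z_t]=\mathcal P_{t-\tau}(h_\tau\phi)(Z_t)/h_t(Z_t)$. The semigroup commutes with constant matrices, so Duhamel's formula becomes

$$\xi_t=\mathbb E[\tilde\xi_t\,|\,Z_t],\qquad\tilde\xi_t=\xi^0_t+\int_0^te^{-(t-\tau)M}\mathbf e\,v_\tau\,\mathrm d\tau,\qquad\xi_t^0=e^{-tM}\xi_0. \tag{12}$$

A related backward description of the score appears in [20]. By (12) and the Markov property,

$$\mathbb E[k^T\tilde\xi_\tau-y_\tau\,|\,Z_t]=0\quad\text{for }\tau\le t. \tag{13}$$

*Step 2: the observer.* Let $O$ be $\mathbf e^TM$ or $\mathbb I$, and suppose $O\Xi=F_1+F_2\Phi$ with $F_1,F_2\in H^\infty$. Each $F_j$ acts on $L^2[0,T]$ as a causal operator of norm at most $\|F_j\|_\infty$. Path by path,

$$O\tilde\xi=O\xi^0+F_1v+F_2(y-k^T\xi^0)+F_2(k^T\tilde\xi-y).$$

At almost every time $t$, the last term has zero conditional mean given $Z_t$. To see this, replace $F_2$ by $F_2(s)\,j/(j+s)$. This is a causal convolution with an $L^2$ kernel, so (13) applies, and we may let $j\to\infty$ in $L^2$. Jensen's inequality now gives

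$$\|O\xi\|\le\|O\xi^0\|+\|F_1\|_\infty\|v\|+\|F_2\|_\infty\big(\|y\|+\|k^T\xi^0\|\big). \tag{14}$$

*Step 3: small gain.* Choose $\delta$ with $(1+\delta)\theta<\theta'$, and decompose $U$ by Lemmas 4 and 5. Equations (7), (11) and (14) give

$$\|u\|\le\frac{(1+\delta)\theta}{\theta'}\|u\|+C\sqrt{I(0)/r}.$$

The norms are finite by regularity, so $\|v\|\le\|u\|\le C\sqrt{I(0)/r}$. Now decompose $\Xi$ in the same way and use (14) again. Letting $T\to\infty$, we obtain

$$\int_0^\infty I(t)\,\mathrm dt\le K\,I(0),\qquad K=\frac C{r^2\ell}.$$

*Step 4: exponential decay.* The same estimate applies with any $h_t$ as initial density. Thus $J(t)=\int_t^\infty I$ satisfies $J\le-K\dot J$, and $J(t)\le KI(0)e^{-t/K}$. The entropy $H$ is nonincreasing and at most $I/(2\alpha)$. For $t\ge K$,

$$H(t)\le\frac{J(t-K)}{2\alpha K}\le\frac{I(0)}{2\alpha}e^{1-t/K}.$$

For $t<K$, the final bound follows from $H(t)\le H(0)$. Since $\mathrm{KL}(\rho_t|\nu)\le H(t)$, this proves (5) when $\rho_0/\nu$ is regular.

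If $\rho_0$ only has finite Fisher information, approximate $\sqrt{\rho_0/\nu}$ in $H^1(\nu)$ by $\phi_j\in C_c^\infty$. Apply (5) to the densities proportional to $\phi_j^2+1/j$, and use lower semicontinuity. ∎

*Remark 1:* The proof does not require coupled trajectories to contract, which is why no high-friction condition as in [14] appears. Taking $\ell=r$ is always allowed and gives the rate $c_0r^3/L^2$. When $\ell=\Theta(L)$, the rate is $\Omega(r^2/L)$. We show next that the latter is optimal.

### C. Example

For $\gamma\in(0,1]$, attach two oscillators of frequency $2$ to the underdamped dynamics:

$$\begin{aligned}
\mathrm dX&=V\mathrm dt,\\
\mathrm dV&=-\big(\nabla f(X)+\gamma V+\sqrt\gamma(A_1+A_2)\big)\mathrm dt+\sqrt{2\gamma}\,\mathrm dW,\\
\mathrm dA_1&=(\sqrt\gamma V-2B_1)\mathrm dt,\\
\mathrm dA_2&=(\sqrt\gamma V-2B_2-\gamma A_2)\mathrm dt+\sqrt{2\gamma}\,\mathrm dW',\\
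\mathrm dB_j&=2A_j\mathrm dt,\qquad j=1,2.
\end{aligned}\tag{15}$$

This is a linear sampler of order six, with

$$Q(s):=\frac1{G(s)}=s^2+\gamma s+\frac{\gamma s^2}{s^2+4}+\frac{\gamma s^2}{s^2+\gamma s+4}.$$

For $\delta\in(0,1/12]$ and $(x,y)\in\mathbb R\times\mathbb R^n$, let

$$f_n(x,y)=\frac{x^2+|y|^2}2+\delta n\,\Psi\Big(\frac x{\sqrt n},\frac y{\sqrt n}\Big),\qquad\Psi(x,y)=\frac{|y|^2-1}{|y|^2+1}\,\sin x .$$

The diagonal blocks of $\nabla^2\Psi$ have norm at most $4$, and the off-diagonal block has norm at most $2$. Hence $\nu_n\propto e^{-f_n}$ satisfies Assumption 1 with $\alpha=1-6\delta$ and $\beta=1+6\delta$.

**Theorem 2 (The Gaussian rate can be squared)** *Consider the sampler* (15).

*(a) For every $\Lambda\ge1$ there is a constant $C$ such that, for all $\gamma\in(0,1]$ and $\lambda\in[\gamma^2,\Lambda]$, every eigenvalue $z$ of $MD_\lambda$ satisfies*

$$\Re z\ge\gamma/C,\qquad\min\{1,\sqrt\lambda/2\}\le|z|\le C .$$

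*(b) Fix $\delta\in(0,1/12]$ and let $\gamma$ be sufficiently small, depending on $\delta$. Suppose that*

$$\mathrm{KL}(\rho_t|\nu_n)\le C_0e^{-\varrho t}\,\mathrm{FI}(\rho_0|\nu_n)\quad\text{for all }n,\ t,\ \rho_0, \tag{16}$$

*where $C_0$ may depend on $\gamma$ and $\delta$. Then $\varrho\le9\gamma^2/\delta^2$.*

*Proof:* (a) Let $e^{st}(x,v,a_1,b_1,a_2,b_2)$ be a mode of the mean dynamics, with $s=-z$. The coefficients are bounded, so $|s|\le C$. The equations are $v=sx$, $2a_j=sb_j$ and

$$(s^2+4)b_1=(s^2+\gamma s+4)b_2=2\sqrt\gamma\,v,\qquad(s^2+\gamma s+\lambda)x=-\sqrt\gamma(a_1+a_2). \tag{17}$$

The energy $\mathcal E=\lambda|x|^2+|v|^2+\sum_j(|a_j|^2+|b_j|^2)$ satisfies $\mathcal E\,\Re z=\gamma(|v|^2+|a_2|^2)$. The bound on $\Re z$ thus follows from $\mathcal E\le C(|v|^2+|a_2|^2)$, which we now prove.

If $|s|\le1$, then (17) gives $|a_j|\le|b_j|\le|v|$. In particular $x\ne0$, and $\lambda=|Q(s)|\le2|s|^2+\sqrt\lambda|s|$. Hence $|s|\ge\sqrt\lambda/2$ and $\lambda|x|^2\le4|v|^2$.

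If $|s|>1$, then $|x|\le|v|$ and $|b_j|\le2|a_j|$, so only $a_1$ remains to be bounded. Suppose $|a_1|>2|a_2|$. The last equation in (17) gives $|v|\ge\sqrt\gamma|a_1|/C$. The first then gives $|s^2+4|\ge\gamma/C$. Finally, $(s^2+4)a_1=(s^2+\gamma s+4)a_2$ gives $|a_1|\le C|a_2|$.

(b) *Step 1: the response to a shift.* Let $X_t=(x_t,y_t)$ be the stationary solution for $f_n$. Let $J_t=(j_n(t),J'_t)\in\mathbb R\times\mathbb R^n$ be its derivative with respect to $x_0$. On compact time intervals, $J$ has a deterministic bound independent of $n$.

Apply (16) to the translate of $\nu_n$ by $(h,0)$, whose Fisher information is at most $\beta^2h^2$. Bound the displacement of the mean by (2), divide by $h$, and let $h\to0$. This gives

$$|\mathbb E\,j_n(t)|\le C_1e^{-\varrho t/2}, \tag{18}$$

with $C_1$ independent of $n$ and $t$.

Let $\varphi$ solve $\varphi=1-g*\varphi$. By (4), $\varphi$ is the stationary autocorrelation of a coordinate for the standard Gaussian target. Its Laplace transform is $Q/(s(Q+1))$, and that of $\dot\varphi$ is $-1/(Q+1)$. Differentiating (4) and solving for the linear part gives

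$$J=(\varphi,0)+\dot\varphi*\big((\nabla^2f_n(X)-\mathbb I)J\big). \tag{19}$$

*Step 2: the limit $n\to\infty$.* Let $X'$ be the stationary solution for the standard Gaussian target. The gradient of $\Psi$ is bounded and Lipschitz uniformly in $n$, and it vanishes on $\{x=0,\ |y|=1\}$. Hence

$$\mathrm{FI}(\mathcal N(0,\mathbb I)|\nu_n)=\mathbb E|\nabla f_n(X'_t)-X'_t|^2=o(n).$$

By (2), we can couple the initial states so that $\mathbb E|X_0-X'_0|^2=o(n)$. With the same noise in (4), Gronwall's inequality gives $\mathbb E|X_t-X_t'|^2=o(n)$ for each $t$. The law of large numbers for $X'$ then yields, in probability,

$$x_t/\sqrt n\to0,\qquad\langle y_t,y_\tau\rangle/n\to\varphi(t-\tau)\quad(\tau\le t).$$

Put $\bar y_t=y_t/|y_t|$. It follows that

$$\nabla^2f_n(X_t)-\mathbb I=\delta\begin{pmatrix}0&\bar y_t^T\\\bar y_t&0\end{pmatrix}+o(1),$$

where the error is bounded in operator norm and tends to zero in probability. By (19),

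$$j_n=\varphi+\delta\,\dot\varphi*\langle\bar y,J'\rangle+o(1),\qquad J'=\delta\,\dot\varphi*(\bar y\,j_n)+o(1).$$

Substitute the second equation into the first and use $\langle\bar y_t,\bar y_\tau\rangle\to\varphi(t-\tau)$. Bounded convergence and Gronwall's inequality show that $j_n(t)$ converges in $L^1$ to the solution of

$$j=\varphi+\delta^2\,\dot\varphi*(\varphi\dot\varphi)*j .$$

Its Laplace transform is the rational function

$$\hat j(s)=\frac{Q(s)}{s\,\big(Q(s)+1-\delta^2\Sigma(s)\big)},\qquad\Sigma(s)=\frac{1-s\,\widehat{\varphi^2}(s)}2 .$$

By (18), $\hat j$ has no pole in $\Re s>-\varrho/2$.

*Step 3: a slow pole.* Let $\gamma\to0$. Locally uniformly in $\zeta$, away from the poles of the limits,

$$\gamma^{-1}(Q+1)(i+\gamma\zeta)\to2i\zeta+i-\tfrac23,\qquad(Q+1)(2i+\gamma\zeta)\to-3+\frac i\zeta+\frac i{\zeta+1/2}.$$

The second limit has the two simple zeros $-\frac14+i(4\pm\sqrt7)/12$. By Hurwitz's theorem and conjugation, we have located all six zeros $s_l$ of $Q+1$, and they are simple. Two of them are

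$$s_1=i-\gamma\big(\tfrac12+\tfrac i3\big)+o(\gamma)$$

and its conjugate. The other four are $\pm2i+O(\gamma)$.

Thus $\varphi(t)=\sum_lw_le^{s_lt}$ with $w_l=-1/(s_lQ'(s_l))$. All the weights are bounded, and $w_1\to1/2$. Among the sums $s_l+s_{l'}$, only $2s_1$ approaches $2i$. Therefore, locally uniformly in $\zeta\ne0$,

$$\gamma\,\Sigma(2i+\gamma^2\zeta)\to-\frac i{4(1+2i/3)},\qquad\gamma\,Q(2i+\gamma^2\zeta)\to\frac i\zeta .$$

By Hurwitz's theorem again, $Q+1-\delta^2\Sigma$ has a zero at

$$s=2i-\frac{4\gamma^2}{\delta^2}\Big(1+\frac{2i}3+o(1)\Big).$$

At this point $Q$ is finite and nonzero, so it is a pole of $\hat j$. Hence $\varrho\le(8+o(1))\gamma^2/\delta^2$. ∎

With the test interval $[1/4,2]$ and small $\gamma$, part (a) gives $r=\Theta(\gamma)$ and $\ell,L=\Theta(1)$. The best rate in (16) is then $\Theta(r^2)$ by Theorems 1 and 2, for any fixed $\delta$, however small. Alternatively, take $\alpha=\gamma^2$ and $\beta=2$. The sampler has rate $\Omega(\kappa^{-1/2})$ on every Gaussian of this class, but its dimension-free rate on the class is $O(\kappa^{-1})$. In contrast to [9], acceleration is lost without any time discretization.

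*Remark 2:* The first oscillator has no friction of its own, and it loses energy only by moving $X$. For the target $\nu_n$, the coordinate $x$ is coupled to the empirical variance $|y|^2/n$, which oscillates at frequency $2$. This variance acts as a vibration absorber that nearly pins $x$ at that frequency, so the oscillator is almost isolated. A Gaussian test cannot detect this, because its mean and covariance equations are decoupled.

## III. Sampling via restarted dynamics

We now modify the sampler by redrawing $P$ from $\mathcal N(0,\mathbb I)$ at the jump times of a Poisson process of rate $s>0$. A *cycle* is the run between two restarts. For the target $\mathcal N(0,\alpha^{-1}\mathbb I)$, (4) shows that one cycle multiplies the mean by

$$\chi(s)=\frac1{1+\alpha G(s)}, \tag{20}$$

which is the sensitivity function of the Gaussian feedback loop. We show that this number controls every target in the class.

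### A. Hamiltonian dynamics

The next lemma is a frictionless form of Lu's Wasserstein acceleration estimate [11, Secs. 4–5], taken against an arbitrary reference law. Its proof follows his argument.

*Lemma 6:* Let $\tilde f$ be a smooth, strongly convex potential on $\mathbb R^D$ with bounded derivatives of order two and higher, and let $\tilde\nu\propto e^{-\tilde f}$. Solve $\ddot q=-\nabla\tilde f(q)$ with $q(0)\sim\pi_0$ and an independent standard Gaussian velocity, where $\pi_0/\tilde\nu$ is regular. Let $\pi_t$ be the law of $q(t)$. For every $s>0$ and every law $\sigma$ with $\mathrm{KL}(\sigma|\tilde\nu)<\infty$,

$$3\int_0^\infty se^{-st}\,\mathrm{KL}(\pi_t|\tilde\nu)\,\mathrm dt\le2\,\mathrm{KL}(\pi_0|\tilde\nu)+\mathrm{KL}(\sigma|\tilde\nu)+\frac{s^2}2W_2^2(\pi_0,\sigma). \tag{21}$$

*Proof:* Write $\mathcal U(t)=\mathrm{KL}(\pi_t|\tilde\nu)$ and $w(t)=\frac12W_2^2(\pi_t,\sigma)$. The joint density of position and velocity relative to $\tilde\nu\otimes\mathcal N(0,\mathbb I)$ is transported by the flow. It therefore stays regular, and the joint entropy stays equal to $\mathcal U(0)$.

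The conditional mean $m$ and covariance $\mathcal C\succ0$ of the velocity given $q$ are then bounded, with bounded $q$-derivatives. The field $\mathbf a=\partial_tm+(m\cdot\nabla)m$ grows at most linearly. The first two moment equations are

$$\partial_t\pi_t+\operatorname{div}(\pi_tm)=0,\qquad\pi_t\mathbf a=-\pi_t\nabla\tilde f-\operatorname{div}(\pi_t\mathcal C).$$

Fix $t$, and let $T$ be the Brenier map from $\pi_t$ to $\sigma$. Moving $q$ along the flow of $m$ while keeping $T(q)$ fixed couples $\pi_{t\pm h}$ with $\sigma$. Hence

$$\limsup_{h\to0}\frac{w(t+h)+w(t-h)-2w(t)}{h^2}\le\int\big(|m|^2+\langle q-T,\mathbf a\rangle\big)\mathrm d\pi_t. \tag{22}$$

The distributional derivative of $T$ is a positive semidefinite measure. Its absolutely continuous part $\mathcal A$ satisfies $\pi_t=\sigma(T)\det\mathcal A$ almost everywhere [16, Ch. 4]. Integrate by parts with a cutoff and discard the singular part, whose contribution is nonpositive. The cutoff can be removed because $q-T\in L^2(\pi_t)$ and $\operatorname{div}(\pi_t\mathcal C)/\pi_t$ grows at most linearly. Using also the convexity of $\tilde f$, we get

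$$\int\langle q-T,\mathbf a\rangle\,\mathrm d\pi_t\le\int\big(\tilde f(T)-\tilde f+\operatorname{Tr}\mathcal C-\operatorname{Tr}(\mathcal C\mathcal A)\big)\mathrm d\pi_t .$$

Now $\operatorname{Tr}(\mathcal C\mathcal A)\ge D+\log\det\mathcal C+\log\det\mathcal A$. The right side of (22) is therefore at most

$$\int\big(|m|^2+\operatorname{Tr}\mathcal C-D-\log\det\mathcal C\big)\mathrm d\pi_t+\mathrm{KL}(\sigma|\tilde\nu)-\mathcal U(t).$$

Gaussians maximize entropy at fixed covariance, so the integrand is at most twice the relative entropy of the conditional velocity law. By the chain rule, the integral is at most $2(\mathcal U(0)-\mathcal U(t))$. Thus (22) is bounded by the continuous function

$$\phi(t)=2\,\mathcal U(0)+\mathrm{KL}(\sigma|\tilde\nu)-3\,\mathcal U(t).$$

By Schwarz's criterion, $w(t)-\int_0^t(t-\tau)\phi(\tau)\mathrm d\tau$ is concave on $\mathbb R$. It is also even, because reversing the initial velocity gives $\pi_{-t}=\pi_t$. It is therefore largest at $0$, and

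$$0\le w(t)\le w(0)+\int_0^t(t-\tau)\phi(\tau)\,\mathrm d\tau .$$

Integrating against $s^3e^{-st}\mathrm dt$ over $t\ge0$ gives (21). ∎

### B. Restarted linear samplers

**Theorem 3 (Convergence rate of restarted linear samplers)** *Under Assumption 1, for every linear sampler* (1) *and every $s>0$,*

$$\int_0^\infty se^{-st}\,\mathrm{KL}(\rho_t|\nu)\,\mathrm dt\le\Big(1-\frac{1-\chi(s)}3\Big)\mathrm{KL}(\rho_0|\nu). \tag{23}$$

*In particular, one cycle contracts the relative entropy by this factor.*

*If the eigenvalues of the single matrix $MD_\alpha$ have real part at least $r>0$, take $s=r/(2N)$. Then for $0<\epsilon<\mathrm{KL}(\rho_0|\nu)<\infty$, the relative entropy is at most $\epsilon$ after $\lceil6\log(\mathrm{KL}(\rho_0|\nu)/\epsilon)\rceil$ cycles, each of mean length $2N/r$.*

*Proof:* By truncation, mollification and lower semicontinuity, we may assume that $\rho_0/\nu$ is regular. We represent the sampler by a bank of oscillators, an idea that goes back to [21].

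*Step 1: finitely many frequencies.* Consider (4), with noise as in Lemma 1, for

$$g(t)=\sum_{j=0}^n\mu_j\frac{\sin\omega_jt}{\omega_j},\qquad G(s)=\sum_{j=0}^n\frac{\mu_j}{s^2+\omega_j^2}.$$

Here $\mu_j>0$, $\omega_0=0$, and $\omega_j>0$ for $j\ge1$. The term $j=0$ of $g$ is $\mu_0t$. On $(\mathbb R^d)^{n+1}$ define

$$x(q)=\sum_j\sqrt{\mu_j}\,q_j,\qquad\tilde f(q)=f(x(q))+\frac12\sum_j\omega_j^2|q_j|^2 .$$

In the coordinates $(x,q_1,\dots,q_n)$, we have $\tilde\nu=\nu\otimes\bigotimes_{j\ge1}\mathcal N(0,\omega_j^{-2}\mathbb I)$. Let $\pi_0$ be the same product with $\rho_0$ in place of $\nu$. Along the Hamiltonian flow, $x(q(t))$ solves (4) with

$$\eta_t=\sum_j\sqrt{\mu_j}\Big((\cos\omega_jt-1)\,q_j(0)+\frac{\sin\omega_jt}{\omega_j}\,\dot q_j(0)\Big),$$

which has the required law. Hence $\mathrm{KL}(\rho_t|\nu)\le\mathrm{KL}(\pi_t|\tilde\nu)$, with equality at $t=0$.

The convexity constant of $\tilde f$ can be arbitrarily small, so the reference law in Lemma 6 must be adapted to $s$. Write $G=G(s)$ and $\chi=\chi(s)$, and let $W=W_2(\rho_0,\nu)$. Let $T_0$ be the Brenier map from $\rho_0$ to $\nu$, and put $\Delta=(1-\chi)(T_0(X_0)-X_0)$. Let $\sigma$ be the law of

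$$q_j'=q_j(0)+\theta_j\Delta,\qquad\theta_j=\frac{\sqrt{\mu_j}}{G\cdot(s^2+\omega_j^2)} .$$

These weights satisfy $\sum_j\sqrt{\mu_j}\,\theta_j=1$ and $\sum_j(s^2+\omega_j^2)\theta_j^2=1/G$. In particular $x(q')=X_0+\Delta$. Call its law $\rho'$.

Given $X_0$, the vectors $q'_j$ with $j\ge1$ are independent shifted Gaussians. The chain rule and convexity of KL give

$$\mathrm{KL}(\sigma|\tilde\nu)+\frac{s^2}2W_2^2(\pi_0,\sigma)\le\mathrm{KL}(\rho'|\nu)+\frac{\mathbb E|\Delta|^2}2\sum_j(\omega_j^2+s^2)\theta_j^2=\mathrm{KL}(\rho'|\nu)+\frac{(1-\chi)^2}{2G}W^2 .$$

By $\alpha$-displacement convexity of relative entropy [16, Ch. 5],

$$\mathrm{KL}(\rho'|\nu)\le\chi\,\mathrm{KL}(\rho_0|\nu)-\frac\alpha2\chi(1-\chi)W^2 .$$

The two multiples of $W^2$ cancel, because $(1-\chi)/G=\alpha\chi$. Lemma 6 now gives (23).

*Step 2: general $M$.* As in Section II-B, we may assume $S\succ0$. Then $Y$ is bounded and analytic on $\Re s\ge0$, and $\mu(\mathrm d\omega)=\frac2\pi\Re Y(i\omega)\,\mathrm d\omega$ is a positive measure with bounded density. Poisson's formula gives

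$$G(s)=\int_0^\infty\frac{\mu(\mathrm d\omega)}{s^2+\omega^2},\qquad g(t)=\int_0^\infty\frac{\sin\omega t}\omega\,\mu(\mathrm d\omega).$$

By Lemma 1, the noise can be realized as

$$\eta_t=\int_0^\infty\frac{\cos\omega t-1}\omega\,\mathcal B(\mathrm d\omega)+\int_0^\infty\frac{\sin\omega t}\omega\,\mathcal B'(\mathrm d\omega),$$

where $\mathcal B,\mathcal B'$ are independent white noises of intensity $\mu$.

Discard the frequencies above $n$. By Plancherel's theorem, this changes $g$ by $O(n^{-1/2})$ in $L^2$. Round the remaining frequencies to a sufficiently fine positive grid, and add an atom of mass $1/n$ at zero. The resulting systems have the form of Step 1. They satisfy $G_n(s)\to G(s)$ and $g_n\to g$ in $L^2_{\rm loc}$, and their noises converge in mean square, uniformly on compact time intervals. Gronwall's inequality applied to (4) shows that the positions converge in mean square. Lower semicontinuity and Fatou's lemma give (23).

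The statement about one cycle follows from convexity of KL.

*Step 3: the restart rate.* Let $B=D_\alpha^{1/2}MD_\alpha^{1/2}$. The factor by which a cycle multiplies the Gaussian mean is $\chi(s)=s\,\mathbf e^T(s+B)^{-1}\mathbf e$. The real matrix $(s+B)^{-1}$ is accretive, so its diagonal entries are nonnegative. Therefore

$$\chi(s)\le s\operatorname{Tr}(s+B)^{-1}\le Ns/r .$$

For $s=r/(2N)$, the factor in (23) is at most $5/6\le e^{-1/6}$. ∎

*Remark 3:* For every sampler and every $s$, the bound is sharp up to a constant. Take $\nu=\mathcal N(0,\alpha^{-1}\mathbb I)$ and let $\rho_0$ be a translate of $\nu$. By (20) and (2), the entropy after one cycle is at least $\chi^2\,\mathrm{KL}(\rho_0|\nu)$. The worst-case fraction of entropy removed in one cycle therefore lies between $(1-\chi)/3$ and $2(1-\chi)$.

The case $G(s)=s^{-2}$ is randomized Hamiltonian Monte Carlo. Its accelerated rate is known in $L^2$ [22], and entropy versions were announced in 2026 by Monmarché and Wang and by Mitra, Srinivasan, Wang and Wibisono. We claim no novelty for that case. The contribution of Theorem 3 is that one constant serves all linear samplers, with $G(s)$ playing the role of a step size. Applied to (15) with $\alpha=\gamma^2$, it restores the rate $\Omega(\kappa^{-1/2})$ on the whole class.

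## IV. Conclusion

For continuous-time linear samplers with scalar gains, a Gaussian analysis certifies dimension-free exponential convergence on all strongly log-concave and smooth targets with the same curvature bounds. It does not certify the rate, which can be squared by a resonance between mean and covariance. After random restarts, it certifies the contraction per cycle up to a universal constant.

Several questions remain. We do not know whether the factor $\ell/L$ in Theorem 1 is necessary when the Gaussian eigenvalues have very different moduli, and we have not optimized the dependence of $c_0$ on $N$ and $\kappa$. Gains that mix coordinates, and the cost of time discretization, are not covered here.

## References

[1] B. Yuan, J. Fan, Y. Wang, M. Tao, and Y. Chen, "Markov chain Monte Carlo for Gaussian: A linear control perspective," *IEEE Control Systems Letters*, vol. 7, 2023.

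[2] F. Pedrotti and P. A. Whalley, "Wasserstein mixing time of the unadjusted Langevin algorithm," arXiv:2608.02430, 2026.

[3] Y.-A. Ma, T. Chen, and E. B. Fox, "A complete recipe for stochastic gradient MCMC," in *Advances in Neural Information Processing Systems*, 2015.

[4] W. Mou, Y.-A. Ma, M. J. Wainwright, P. L. Bartlett, and M. I. Jordan, "High-order Langevin diffusion yields an accelerated MCMC algorithm," *Journal of Machine Learning Research*, vol. 22, 2021.

[5] M. Ceriotti, G. Bussi, and M. Parrinello, "Colored-noise thermostats à la carte," *Journal of Chemical Theory and Computation*, vol. 6, 2010.

[6] R. E. Kalman, "Physical and mathematical mechanisms of instability in nonlinear automatic control systems," *Transactions of the ASME*, vol. 79, 1957.

[7] N. E. Barabanov, "On the Kalman problem," *Siberian Mathematical Journal*, vol. 29, 1988.

[8] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, 2016.

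[9] N. Bou-Rabee, "Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics," arXiv:2608.25279, 2026.

[10] Y. Cao, J. Lu, and L. Wang, "On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics," *Archive for Rational Mechanics and Analysis*, vol. 247, 2023.

[11] J. Lu, "A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics," arXiv:2605.01933, 2026.

[12] C. Villani, "Hypocoercivity," *Memoirs of the American Mathematical Society*, vol. 202, 2009.

[13] M. Ottobre and G. A. Pavliotis, "Asymptotic analysis for the generalized Langevin equation," *Nonlinearity*, vol. 24, 2011.

[14] P. Monmarché, "Almost sure contraction for diffusions on $\mathbb R^d$. Application to generalised Langevin diffusions," arXiv:2009.10828, 2020.

[15] G. Brigati, F. Lörler, and L. Wang, "Hypocoercivity meets lifts," arXiv:2412.10890, 2024.

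[16] C. Villani, *Topics in Optimal Transportation*. American Mathematical Society, 2003.

[17] E. B. Davies and B. Simon, "Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle," *Journal of Approximation Theory*, vol. 141, 2006.

[18] R. E. Kalman, "Lyapunov functions for the problem of Lur'e in automatic control," *Proceedings of the National Academy of Sciences*, vol. 49, 1963.

[19] G. Pisier, "Interpolation between $H^p$ spaces and non-commutative generalizations. I," *Pacific Journal of Mathematics*, vol. 155, 1992.

[20] J. Fontbona and B. Jourdain, "A trajectorial interpretation of the dissipations of entropy and Fisher information for stochastic differential equations," *Annals of Probability*, vol. 44, 2016.

[21] G. W. Ford, M. Kac, and P. Mazur, "Statistical mechanics of assemblies of coupled oscillators," *Journal of Mathematical Physics*, vol. 6, 1965.

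[22] J. Lu and L. Wang, "On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms," *Annals of Applied Probability*, vol. 32, 2022.
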